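# The Memory Cost of Filtering in Perturbed Observation Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtered fictitious play, proposed by Chapman, Williamson and Jennings, copes with noisy observations of actions by keeping a filtered belief about every opponent. In this paper we ask how much of that storage is unavoidable. Each player has $m$ actions and $n$ opponents, knows only its own reward function, and receives no payoff feedback. Each observation is independently wrong with a fixed probability $0<\varepsilon<1-1/m$. We show that the entropy $H$ of the noise is a sharp threshold. With $Hn+O(\log n)$ bits of memory, a filter reproduces noise–free best–reply learning in every potential game with polynomial slowdown. With $\mu n$ bits, for any fixed $\mu<H$, every learning rule needs exponentially many rounds in some potential games that noise–free fictitious play solves in two. These games are built from random tables. With sublinear memory, the optimal number of rounds is $\big((1-\varepsilon)^2+\varepsilon^2/(m-1)\big)^{-n+o(n)}$. More generally, we find the exact exponent for every $\mu$ outside one explicit interval, which is empty for two actions and $\varepsilon\le 0.1$.

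## 1 Introduction

Potential games [15] are attractive for distributed control because very simple agents can solve them. If actions are seen correctly, players who take turns to reply to the latest joint action reach a pure Nash equilibrium (NE), and need remember only their own actions.

Chapman, Williamson and Jennings [4] consider agents that misread each opponent's action with probability $\varepsilon$. These agents compute their rewards on board, so they cannot learn the joint action from a realised payoff. With $n$ opponents, an observed profile is entirely correct only with probability $(1-\varepsilon)^n$, and this quantity drives the analysis in [4] of why fictitious play fails. The proposed remedy, *filtered fictitious play* (FFP), passes the observations of each opponent through a filter. The design of the filter is largely left open.

This remedy has a cost, since a belief is stored for every opponent. One might hope to avoid it. For example, joint strategy fictitious play [14] stores just one running average for each of the player's own actions, and a better filter might correct those averages directly. We determine how far any such improvement can go.

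Our first contribution is a filter based on hashing. With $\mu n+O(\log n)$ bits, it reproduces best–reply learning with slowdown $n^{O(1)}2^{n\tau(\mu)}$, for an explicit function $\tau$. This function vanishes once $\mu$ reaches the entropy $H$ of the noise on one observation.

Our second and main contribution is a lower bound for *all* uncoupled learning rules, when the noise is independent across observers. It allows unlimited computation, randomisation and a free common clock, and it allows the players to use their actions as messages. For every $\mu<H$, such rules need exponential time in some potential games that are solvable by two rounds of strict dominance.

Our third contribution is to show that the two bounds have the same exponent outside one explicit interval of values of $\mu$. For example, take two actions and $\varepsilon=0.1$, where that interval is empty. Polynomial time requires about $0.469$ bits per opponent, and sublinear memory costs about $1.22^n$ rounds.

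**Related work:** Hart and Mas-Colell [10] study the recall needed by uncoupled dynamics under perfect observation. Exponential lower bounds for uncoupled learning follow from communication complexity [9], including in potential games [2]. Those games are hard even without noise, whereas ours are trivial without it. For noisy channels, Nekouei et al. [16] bound learning time in continuous games in terms of channel capacity, and Akyol and Vasconcelos [1] study log–linear learning in coordination games. We know of no earlier tradeoff between memory and time for learning equilibria from perturbed observations.

Inference with finite memory goes back at least to Hellman and Cover [12]. Exponential memory–sample bounds are known for parity and related problems [17, 6], and Gupta and Zhang [7] protect low–memory stream computations against errors by encoding the stream. In our problem, each coordinate of the hidden profile is easy to learn with logarithmic memory. The difficulty lies in knowing all the coordinates at once.

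Several of our tools are borrowed. The filter uses Slepian–Wolf binning [20]. The lower bound combines an information version of Shannon's counting argument [19] with channel simulation, and Lemma 2 is the standard list construction for such simulation [3, 8]. Lemma 4 draws on inner–product sketching [13] and unbiased random truncation [18]. Its additional ingredient is Gaussian noise shaped by a smoothed posterior mean. The exponents $\tau_1$ and $\tau_2$ below also occur, with other meanings, in source coding [5] and privacy amplification [11].

**Paper structure:** Section 2 gives the model. Section 3 constructs the filter, and Section 4 proves the lower bound. Section 5 compares the two, and Section 6 concludes.

## 2 Preliminaries

This section defines the games, the learning rules and the exponents. Logarithms are to base 2. Throughout, $m\ge2$ and $0<\varepsilon<1-1/m$ are fixed, and $n\to\infty$.

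### 2.1 Potential Games with Perturbed Observations

There are $N=n+1$ players, each with an action set $A$ of size $m$ and a reward function $r_i:A^N\to\mathbb R$. In a *potential game*, there is a single function whose change under any unilateral deviation equals the change in the deviator's reward.

We call a potential game *two–step* if two rounds of eliminating strictly dominated actions leave one profile, which is then its unique NE. Without noise, fictitious play started from undominated actions plays this NE from round 2 onwards.

The *round–robin path* starts at a fixed profile, and lets players $1,\dots,N,1,\dots$ revise in turn. A player keeps its action if that action is a best reply, and otherwise moves to its first best reply. In a potential game the path reaches a pure NE within $Nm^N$ revisions. In a two–step game it does so within $2N$.

We use the noise model of [4, Definition 1]. In each round, a player sees each opponent's action correctly with probability $1-\varepsilon$, and otherwise sees a uniformly random different action. We take the errors to be independent across rounds, opponents and observers. Thus a profile $a\in A^n$ of opponents is seen as $y$ with probability $K(a,y)=\kappa_d$, where $d$ is the Hamming distance between $a$ and $y$, and
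$$\kappa_d=(1-\varepsilon)^{n-d}\Big(\frac{\varepsilon}{m-1}\Big)^d .$$
Note that $\kappa_d$ decreases in $d$. We write $Kg(a)=\sum_yK(a,y)g(y)$.

### 2.2 Learning Rules with Bounded Memory

**Definition 1** *An uncoupled rule with $M$ bits gives each player a state in $\Sigma=\{0,1\}^M\times A$. In round $t$, player $i$ plays the action recorded in its state $z$, observes $y\in A^n$, and draws its next state from a distribution $g_{i,t}(z,y)$ on $\Sigma$. The maps $g_{i,t}$ and the distribution of the initial state may depend arbitrarily on $r_i$, but not on the other reward functions.*

Only information carried from one round to the next is charged. The reward function, the round number, the whole current observation and all computation within a round are free. FFP with any filter, and with beliefs held to finite precision, is such a rule. We put $S=|\Sigma|=m2^M$.

### 2.3 Entropies and Exponents

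For $0\le\delta\le\varepsilon$, define
$$h(\delta)=(1-\delta)\log\frac1{1-\delta}+\delta\log\frac{m-1}{\delta},\qquad c(\delta)=(1-\delta)\log\frac1{1-\varepsilon}+\delta\log\frac{m-1}{\varepsilon},$$
and let $D(\delta)=c(\delta)-h(\delta)$. The entropy $h$ and the cross–entropy $c$ increase strictly to $H:=h(\varepsilon)=c(\varepsilon)$. The divergence $D$ decreases strictly to $0$.

Let $V_d=\binom nd(m-1)^d$. The probability of exactly $d$ errors is $\pi_d=V_d\kappa_d$, and the probability of fewer than $\rho$ errors is $\beta_\rho=\sum_{d<\rho}\pi_d$. For $d=\lfloor\delta n\rfloor$ and $\rho=\lceil\delta n\rceil$, the standard binomial estimates [5] give
$$V_d\le2^{nh(\delta)},\quad \pi_d\ge n^{-O(1)}2^{-nD(\delta)},\quad \beta_\rho\le2^{-nD(\delta)},\quad \kappa_\rho\le2^{-nc(\delta)}.\tag{1}$$

For $s\in[0,1]$, raise the noise probabilities of one observation to the power $1+s$ and normalise. The normaliser and the resulting error rate are
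$$Z_s=(1-\varepsilon)^{1+s}+(m-1)\Big(\frac{\varepsilon}{m-1}\Big)^{1+s},\qquad \varepsilon_s=1-\frac{(1-\varepsilon)^{1+s}}{Z_s}.$$
Computing the entropy of this tilted distribution gives
$$\log Z_s=h(\varepsilon_s)-(1+s)c(\varepsilon_s).\tag{2}$$
The rate $\varepsilon_s$ decreases continuously from $\varepsilon$ to $\delta_*:=\varepsilon_1$. We write
$$q=Z_1=(1-\varepsilon)^2+\frac{\varepsilon^2}{m-1},$$
so that $\log(1/q)=D(\delta_*)+c(\delta_*)$.

The exponent achieved by our filter is
$$\tau(\mu)=\min_{0\le\delta\le\varepsilon}\max\big\{D(\delta),\;c(\delta)-\mu,\;D(\delta)+c(\delta)-2\mu\big\}.\tag{3}$$
Taking $\delta=\varepsilon$ shows that $\tau(\mu)=0$ for $\mu\ge H$. The exponents in our lower bound are
$$\tau_1(\mu)=\begin{cases}D(h^{-1}(\mu))&\text{if }\mu<H,\\0&\text{otherwise,}\end{cases}\qquad
\tau_2(\mu)=\begin{cases}\log(1/q)-2\mu&\text{if }2\mu\le c(\delta_*),\\ D(c^{-1}(2\mu))&\text{if }c(\delta_*)<2\mu<H,\\0&\text{otherwise.}\end{cases}$$

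## 3 Filtering with Small Memory

In this section we construct the filter. It stores a hash of the opponents' profile, and waits for an observation clean enough to be decoded with that hash. It then reuses the same memory to check the decoded profile.

**Theorem 1** *For every $\mu\ge0$ there are a deterministic uncoupled rule with $\mu n+O(\log n)$ bits and a block length $L\le n^{O(1)}2^{n\tau(\mu)}$ with the following property. In every potential game, with probability $1-e^{-\Omega(n^2)}$, play follows the round–robin path at one revision per $L$ rounds, and stays forever at the pure NE where that path ends.*

**Proof:** In each block, the opponents of the revising player hold a fixed profile $x\in A^n$. The player *reads* $x_j$ by taking the most frequent value in $n^2$ observations of opponent $j$. This uses $O(\log n)$ bits, and by Hoeffding's inequality it fails with probability $e^{-\Omega(n^2)}$. We first analyse an idealised rule in which all readings are correct.

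Let $\delta$ attain the minimum in (3). Put $d=\lfloor\delta n\rfloor$, $Q=\lceil3/\pi_d\rceil$ and $w=\lfloor\mu n\rfloor$. Let $w'$ be the least nonnegative integer such that
$$2^{w+w'}\ge10V_d,\qquad 2^{2w+w'}\ge10QV_d.\tag{4}$$

We use hashes of the form $\psi(x)=\bigoplus_j\psi^j(x_j)$, where each $\psi^j$ maps $A$ to bit strings. The player can add $\psi(x)$ to a register, modulo 2, by reading one coordinate at a time. If the tables $\psi^j$ are uniformly random with $b$–bit values, then two distinct profiles collide with probability $2^{-b}$.

An *experiment* uses three hashes $\psi_1,\psi_2,\psi_3$, of lengths $w,w',w$, and one register of $w$ bits. It has a phase for each string $u\in\{0,1\}^{w'}$. The current $u$ is determined by the round number, so it is not stored. In phase $u$, the player tests whether $\psi_2(x)=u$, one bit at a time. If not, it idles for the rest of the phase. If so, it performs $Q$ trials, each as follows.

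1. Load $\psi_1(x)$ into the register.
2. Take a fresh observation $y$. Find the first $\hat x$ at distance exactly $d$ from $y$ such that $\psi_1(\hat x)$ equals the register and $\psi_2(\hat x)=u$. If there is none, reject. Otherwise, store the round–robin reply to $\hat x$, and overwrite the register with $\psi_3(\hat x)$.
3. Add $\psi_3(x)$ to the register, and accept if the result is zero.

The first accepted trial casts a vote for its stored reply. We say that the experiment *succeeds* if there is such a trial and it has $\hat x=x$.

With independent random hashes, failure requires one of three events.

- No trial has exactly $d$ errors. This has probability at most $e^{-3}$.
- In the first trial with $d$ errors, a profile other than $x$ qualifies in step 2. This has probability at most $V_d2^{-w-w'}\le1/10$.
- In some trial, a profile other than $x$, at distance $d$ from $y$, agrees with $x$ on all three hashes. This has probability at most $QV_d2^{-2w-w'}\le1/10$.

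Hence an experiment succeeds with probability at least $3/4$.

A block consists of $n^2$ experiments with independent hashes, after which the player adopts the reply with the most votes. For each $x$, the probability that at most half of the experiments succeed is at most $e^{-n^2/8}$. We sum over $x$ and average over the hashes. This yields one fixed choice of hashes for which that probability is at most $m^ne^{-n^2/8}$ for every $x$. The choice does not depend on the game.

Apart from the register, the rule uses $O(\log n)$ bits. Since $w'=O(n)$, a block takes $n^{O(1)}2^{w'}Q$ rounds. By (4) and (1),
$$2^{w'}Q=O\big(\max\{Q,\;QV_d2^{-w},\;Q^2V_d2^{-2w}\}\big)\le n^{O(1)}2^{n\tau(\mu)}.$$
All players stop revising after $Nm^N$ blocks. There are therefore $2^{O(n)}$ blocks and readings in total, and a union bound over them completes the proof. □

## 4 A Lower Bound for All Learning Rules

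This section has four parts. The first defines the hard games, and reduces the lower bound to the problem of simulating one update of a player from little information. The second and third give two such simulations. The fourth derives the bound.

### 4.1 Hard Games and Sketches

**Example 1** *Let $k=\lceil\sqrt N\rceil$ and $\ell=N-k$. Players $1,\dots,\ell$ are leaders, and the others are followers. Given $f:A^\ell\to A^k$ and $x\in A^\ell$, let*
$$v(a)=\sum_{i=1}^k\mathbf 1\{a_{\ell+i}=f_i(a_1,\dots,a_\ell)\}.$$
*In the game $\Gamma_{f,x}$, each follower has reward $v(a)$, and leader $j$ has reward $v(a)+(k+1)\mathbf 1\{a_j=x_j\}$.*

The function $v(a)+(k+1)\sum_{j\le\ell}\mathbf 1\{a_j=x_j\}$ is a potential for this game. The action $x_j$ is strictly dominant for leader $j$, so $\Gamma_{f,x}$ is a two–step game with unique NE $(x,f(x))$. Each player's rule may depend on all of $f$, but on at most one coordinate of $x$.

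The idea of the proof is that a successful rule lets us recover $f(x)$ for many $x$, and so its update maps must hold much information about $f$. However, these maps are only ever evaluated at noisy arguments. Their effect can therefore be simulated from far less information than it takes to write them down.

**Definition 2** *The noise has a $(C,\beta)$–sketch for $S$ states if the following holds for every random map $g$ from $A^n$ to distributions on $\Sigma$, with any finitely supported law. There is a random message $W$, generated from $g$, with mutual information $I(g;W)\le C$. For each $a\in A^n$ there is a distribution $\theta_a(W)$ on $\Sigma$ such that*
$$\mathbb E\,\big\|\,\mathbb E[\theta_a(W)\mid g]-Kg(a)\big\|_{TV}\le\beta .$$

The construction may depend on the law of $g$, and ours do so measurably. The same message must serve every $a$. Accuracy is required only after averaging over the message.

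**Lemma 1** *Suppose that the noise has a $(C,\beta)$–sketch for $S$ states. Let $f$ and $x$ be independent and uniform. Under any uncoupled rule with $S$ states, for every $t\le T$,*
$$\Pr[\text{the NE of }\Gamma_{f,x}\text{ is played in round }t]\le NT\beta+\frac{1+NTmSC\,m^{-\ell}}{k}.$$

**Proof:** Call the drawing of one player's next state a *step*. We treat the initial draw as a step from a fixed dummy state that ignores the observation. At most $NT$ steps determine play in round $t$, and we order them by round and then by player.

Consider a step of player $i$. For each value of its own coordinate of $x$ (ignored if $i$ is a follower), and for each current state, the rule specifies a map $g$ from observations to distributions on $\Sigma$. This map is a function of $f$. If the opponents play $a$, the next state has law $Kg(a)$. Given the current states, these draws are independent across players, because the noise is independent across observers.

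There are at most $NTmS$ such maps. Sketch them one after another, in the order of the steps. For each, use its conditional law given all earlier messages. If $W$ is the whole list of messages, then the chain rule gives
$$I(f;W)\le NTmSC.$$
Note that $W$ does not depend on $x$.

For a given $x$, we simulate play from $W$ alone. At each step, select the message that corresponds to $x$ and the player's simulated state. Then draw the next state from its $\theta_a$, where $a$ is the simulated profile of the opponents.

To compare this with real play, consider the hybrid process in which the first $p$ steps are simulated and the rest use the true maps. The simulated history before step $p$ is a function of the messages of earlier steps and of independent coins. Take any message belonging to step $p$. Given the messages that precede it, the history is independent of $f$ and of that message. Hence Definition 2 applies, conditionally, to whichever message and profile $a$ the history selects.

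After step $p$, hybrids $p-1$ and $p$ evolve by the same law given $f$ and the states. Their probabilities of playing $(x,f(x))$ in round $t$ therefore differ by at most $\beta$. So the success probabilities of real and fully simulated play differ by at most $NT\beta$.

Finally, let $p_x$ be the probability that the simulated followers play $f(x)$. Fano's inequality gives $I(f(x);W)\ge p_xk\log m-1$. The values $f(x)$ are independent, so $\sum_xI(f(x);W)\le I(f;W)$. Thus the average of $p_x$ is at most $(1+m^{-\ell}I(f;W))/k$. □

The lemma also covers shared randomness, since we may condition on a seed that is independent of the game.

### 4.2 Sketching by Lists

The first sketch evaluates $g$ on a random list of observations. The list is just long enough to contain a plausible observation of any given profile.

**Lemma 2** *For every integer $0\le\rho\le n$, the noise has a $(C,\beta)$–sketch for $S$ states with*
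$$C=2n^2(n+1)\,m^n\kappa_\rho\log S,\qquad\beta=\beta_\rho+e^{-n^2}.$$

**Proof:** Draw $d$ with probability $\pi_d$, and include it in the message. If $d\ge\rho$, also send $\Lambda_d=\lceil n^2m^n/V_d\rceil$ independent uniform words $y_1,y_2,\dots$, together with independent states $z_l\sim g(y_l)$. The number $d$ and the words are independent of $g$, so
$$I(g;W)\le\sum_{d\ge\rho}\pi_d\Lambda_d\log S\le2n^2m^n\log S\sum_{d\ge\rho}\kappa_d\le C.$$
Given $a$, output $z_l$ for the first $y_l$ at distance exactly $d$ from $a$. If there is none, output an arbitrary state.

With an infinite list for every $d$, the selected word would have law $K(a,\cdot)$ exactly. Our procedure differs from this only if $d<\rho$, or if the first $\Lambda_d$ words all miss the sphere. The latter has probability at most $e^{-n^2}$. □

### 4.3 Sketching by Gaussian Noise

The list sketch reveals which observations are unusually clean, whereas a player with little memory cannot tell. To exploit this, we instead send $g$ with noise added, and estimate $Kg(a)$ linearly. The estimate must be nonnegative and almost unbiased even when $Kg(a)$ is exponentially small. The added noise must therefore be shaped with care.

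Fix an integer $0\le\rho\le n$ and $s\in(0,1]$, and put $R=\kappa_\rho^{1-s}Z_s^n$. Write $K=K^++K^-$, where $K^-$ holds the entries at distance less than $\rho$.

**Lemma 3** *There is a matrix $P$ with positive entries such that, for every nonzero $\gamma:A^n\to[0,\infty)$ and every $a$,*
$$\sum_yK^+(a,y)^2\,P\gamma(y)\le R\,K\gamma(a),\qquad\sum_y\frac{\gamma(y)}{P\gamma(y)}\le m^n.\tag{5}$$

**Proof:** Let $K_\lambda$ be the channel that keeps each coordinate with probability $\lambda$, and otherwise redraws it uniformly from $A$. These matrices are symmetric and stochastic, and $K_\lambda K_{\lambda'}=K_{\lambda\lambda'}$. We have $K=K_\lambda$ for $\lambda=1-\varepsilon m/(m-1)$. Moreover,
$$K(a,y)^{1+s}=Z_s^nK_{\lambda'}(a,y),\qquad\text{where }\lambda'=1-\frac{\varepsilon_sm}{m-1}>\lambda.$$
Set $P=K_{\lambda/\lambda'}$. The entries of $K^+$ are at most $\kappa_\rho$, so $K^+(a,y)^2\le RK_{\lambda'}(a,y)$. The first inequality now follows from $K_{\lambda'}P=K$.

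For the second, write $P=P_0^2$ with $P_0=K_{\sqrt{\lambda/\lambda'}}$. By Jensen's inequality and the symmetry of $P_0$,
$$\sum_y\frac{\gamma(y)}{P\gamma(y)}\le\sum_y\gamma(y)\sum_{y'}\frac{P_0(y,y')}{P_0\gamma(y')}=\sum_{y'}\frac{P_0\gamma(y')}{P_0\gamma(y')}=m^n.\qquad\square$$

We first sketch a single transition probability.

**Lemma 4** *Let $n$ exceed an absolute constant, and let $g:A^n\to[0,1]$ be random, with any finitely supported law. There is a message $W$ with $I(g;W)\le n^5Rm^n$ and, for each $a$, a number $X_a(W)\in[0,4]$ such that*
$$\mathbb E\,\big|\mathbb E[X_a\mid g]-Kg(a)\big|\le n^2\,\mathbb E K^-g(a)+4\cdot2^{-n^2}.$$

**Proof:** *The message.* There are up to $J=n^2$ stages, numbered from $0$. After each stage, a fair coin, recorded in the message, decides whether to continue. Let $U_j$ be the event that the first $j$ coins all say to continue. It has probability $2^{-j}$ and is independent of $g$.

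Let $\mathcal F_j$ denote everything recorded before stage $j$, and put $\bar g_j=\mathbb E[g\mid\mathcal F_j]$. On $U_j$, stage $j$ sends $g+\xi_j$. Given $g$ and $\mathcal F_j$, the values $\xi_j(y)$ are independent centred Gaussians with variances
$$\nu_j(y)=\frac{2^{-j}\,P\bar g_j(y)}{n^3R}.$$

If $\bar g_j\equiv0$, then $g\equiv0$ and the stage carries no information. Otherwise, note that $\mathrm{Var}(g(y)\mid\mathcal F_j)\le\bar g_j(y)$. By the capacity formula for Gaussian channels and (5), the stage carries conditional information at most
$$\sum_y\tfrac12\log\Big(1+\frac{\bar g_j(y)}{\nu_j(y)}\Big)\le\sum_y\frac{\bar g_j(y)}{\nu_j(y)}\le2^jn^3Rm^n.$$
The stage takes place with probability $2^{-j}$. Summing over the stages gives $I(g;W)\le n^5Rm^n$.

*The estimator.* Fix $a$. Write $G=K^+g(a)$, $G^-=K^-g(a)$ and $\hat G_j=K^+(g+\xi_j)(a)$. Given $g$ and $\mathcal F_j$, the error $\hat G_j-G$ is a centred Gaussian. By (5), its variance is at most
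$$2^{-j}K\bar g_j(a)/n^3.\tag{6}$$
The decoder starts at stage $0$. On reaching stage $j<J$, it does the following.

1. If $K\bar g_j(a)>8\cdot2^{-j}$, it *aborts* and sets $X=0$.
2. Otherwise, if $j\ge1$ and $\hat G_{j-1}\ge2^{-j}$, it *halts* and sets $X=2^j\hat G_j$.
3. Otherwise, it moves to stage $j+1$ if the next coin says to continue, and sets $X=0$ if not.

On reaching stage $J$, it sets $X=0$. Let $O_j\subseteq U_j$ be the event of reaching stage $j$, and let $B_j\subseteq O_j$ be the event of aborting there. These events, and the choice among the three cases, are determined by $\mathcal F_j$.

*The range of the estimator.* Let $\mathcal E$ be the event that, for some $j<J$, the event $O_j\setminus B_j$ occurs and $|\hat G_j-G|>2^{-j}/4$. On $O_j\setminus B_j$, the variance (6) is at most $8\cdot4^{-j}/n^3$. Hence
$$\eta:=\Pr[\mathcal E]\le2n^2e^{-n^3/256}.$$
Outside $\mathcal E$, we have
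$$G\le3\cdot2^{-j}\quad\text{on }O_j,\qquad0\le j\le J.\tag{7}$$
For $j\le1$, this holds because $G\le1$. For $j\ge2$, the decoder did not halt at stage $j-1$, so $\hat G_{j-2}<2\cdot2^{-j}$, and the error in $\hat G_{j-2}$ is at most $2^{-j}$.

Also outside $\mathcal E$, halting at stage $j$ implies $G\ge\hat G_{j-1}-2^{-j}/2\ge2^{-j}/2$. Together with (7), this gives $1/4\le X\le13/4$ on halting. Thus $X\in[0,4]$ outside $\mathcal E$.

*The bias.* The Gaussian noise is centred and the coins are fair, so for $j<J$,
$$\mathbb E[2^jG\mathbf 1_{O_j}\mid g]=\mathbb E\big[2^jG\mathbf 1_{B_j}+X\mathbf 1\{\text{halt at }j\}+2^{j+1}G\mathbf 1_{O_{j+1}}\,\big|\,g\big].$$
Summing over $j$ gives
$$G-\mathbb E[X\mid g]=\mathbb E\Big[\sum_{j<J}2^jG\mathbf 1_{B_j}+2^JG\mathbf 1_{O_J}\,\Big|\,g\Big].$$
The events on the right are disjoint, so (7) implies
$$\mathbb E\big|G-\mathbb E[X\mid g]\big|\le3\sum_{j<J}\Pr[B_j]+3\cdot2^{-J}+2^J\eta.\tag{8}$$

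To bound $\Pr[B_j]$, recall that $B_j$ is determined by $\mathcal F_j$ and is contained in $U_j$. Therefore
$$8\cdot2^{-j}\Pr[B_j]\le\mathbb E[\mathbf 1_{B_j}K\bar g_j(a)]=\mathbb E[\mathbf 1_{B_j}(G+G^-)]\le3\cdot2^{-j}\Pr[B_j]+\eta+2^{-j}\mathbb EG^-.$$
Hence $\Pr[B_j]\le(\mathbb EG^-+2^j\eta)/5$.

Finally, let $X_a$ be $X$ clipped to $[0,4]$. Since $\mathbb EX^2\le4^J+8$, the Cauchy–Schwarz inequality gives $\mathbb E|X-X_a|\le\sqrt{(4^J+8)\eta}$. We combine this with (8) and $Kg(a)=G+G^-$. The error in the statement is then at most
$$\Big(1+\frac{3J}5\Big)\mathbb EG^-+3\cdot2^{-J}+2^{J+1}\eta+\sqrt{(4^J+8)\eta}.$$
For large $n$, the first coefficient is at most $n^2$, and the last two terms sum to less than $2^{-J}$. □

Rejection sampling turns these estimates into a sketch.

**Lemma 5** *For large $n$, the noise has a $(C,\beta)$–sketch for $S$ states with*
$$C=4n^7SRm^n,\qquad\beta=2n^2\beta_\rho+8S2^{-n^2}+e^{-n^2/2}.$$

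**Proof:** Let $g_z(y)$ be the probability that $g(y)$ assigns to the state $z$. The message consists of $4Sn^2$ trials, independent given $g$. Each trial contains a uniform $z\in\Sigma$ and a fresh message from Lemma 4 for $g_z$. Information is subadditive over conditionally independent messages, which gives the bound $C$.

Given $a$, accept each trial with probability $X_a/4$, and output the $z$ of the first accepted trial. If none is accepted, output an arbitrary state.

Let $\omega_z$ be the mean of $X_a$ given $g$, in a trial for $z$. Put $\Delta=\sum_z|\omega_z-Kg_z(a)|$. Since $\sum_zK^-g_z(a)=\beta_\rho$, Lemma 4 gives
$$\mathbb E\Delta\le n^2\beta_\rho+4S2^{-n^2}.$$
Given $g$, and given that some trial is accepted, the output has law $\omega/\|\omega\|_1$. This is within total variation distance $\Delta$ of $Kg(a)$. If $\Delta\le1/2$, then $\|\omega\|_1\ge1/2$, and all trials are rejected with probability at most $e^{-n^2/2}$. If $\Delta>1/2$, the distance is trivially at most $2\Delta$. In both cases it is at most $2\Delta+e^{-n^2/2}$, and we take expectations. □

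### 4.4 Time to Reach Equilibrium

We now substitute the two sketches into Lemma 1.

**Theorem 2** *Let $\mu\ge0$ and $0\le\alpha<\max\{\tau_1(\mu),\tau_2(\mu)\}$, and put $T=\lceil2^{\alpha n}\rceil$. For any sequence of uncoupled rules with at most $\mu n+o(n)$ bits, and for uniformly random $f$ and $x$,*
$$\max_{t\le T}\Pr[\text{the NE of }\Gamma_{f,x}\text{ is played in round }t]\to0.$$
*In particular, there are two–step games in which the expected fraction of the first $T$ rounds spent at the NE tends to zero.*

**Proof:** We have $S\le2^{\mu n+o(n)}$, $m^{-\ell}=m^{-n}2^{o(n)}$ and $k\to\infty$. By Lemma 1, it suffices to find a sketch for which $T\beta$ and $TSCm^{-n}$ are both exponentially small. There are three cases.

First, suppose that $\alpha<\tau_1(\mu)$. Take $\delta=h^{-1}(\mu)$ and $\rho=\lceil\delta n\rceil$ in Lemma 2. Since $c(\delta)-\mu=D(\delta)=\tau_1(\mu)$, the estimates (1) bound both quantities by $2^{n(\alpha-\tau_1(\mu))+o(n)}$.

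Next, suppose that $\alpha<\tau_2(\mu)$ and $2\mu\le c(\delta_*)$. Take $\rho=0$ and $s=1$ in Lemma 5. Then $\beta=e^{-\Omega(n^2)}$ and $R=q^n$, so
$$TSCm^{-n}\le2^{n(\alpha+2\mu)+o(n)}q^n=2^{n(\alpha-\tau_2(\mu))+o(n)}.$$

Finally, suppose that $\alpha<\tau_2(\mu)$ and $c(\delta_*)<2\mu<H$. Let $\delta=c^{-1}(2\mu)\in(\delta_*,\varepsilon)$. In Lemma 5, take $\rho=\lceil\delta n\rceil$ and the $s$ for which $\varepsilon_s=\delta$. By (1) and (2),
$$\tfrac1n\log R\le-(1-s)c(\delta)+h(\delta)-(1+s)c(\delta)=-D(\delta)-2\mu.$$
Both quantities are therefore at most $2^{n(\alpha-D(\delta))+o(n)}$, and $D(\delta)=\tau_2(\mu)$.

The last assertion of the theorem follows by averaging over $t$ and then fixing $f$ and $x$. □

## 5 The Tradeoff between Memory and Time

In this section we compare the two bounds. Call $\alpha\ge0$ *achievable at rate $\mu$* if some sequence of uncoupled rules with $\mu n+o(n)$ bits has the following property. For all large $n$, and in every two–step game, the NE is played in round $\lceil2^{\alpha n}\rceil$ with probability at least $1/2$. Let $\tau^*(\mu)$ be the infimum of the achievable $\alpha$.

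Let $\delta_0\in(0,\varepsilon)$ be the unique solution of $h(\delta)=D(\delta)$, and let $\mu_0$ be the common value.

**Theorem 3** *For every $\mu\ge0$,*
$$\max\{\tau_1(\mu),\tau_2(\mu)\}\le\tau^*(\mu)\le\tau(\mu).$$
*Both inequalities are equalities whenever $\mu$ lies outside the interval $D(\delta_*)<\mu<\mu_0$. This interval is empty if $h(\delta_*)\le D(\delta_*)$, and in particular if $m=2$ and $\varepsilon\le0.1$.*

**Proof:** The inequalities follow from Theorems 1 and 2, since a two–step game needs at most $2N$ revisions. All the exponents vanish for $\mu\ge H$. For each other $\mu$ outside the interval, we give a $\delta$ at which the maximum in (3) equals $\tau_1(\mu)$ or $\tau_2(\mu)$.

If $\mu_0\le\mu<H$, take $\delta=h^{-1}(\mu)\ge\delta_0$. The three terms in (3) are $D(\delta)$, $D(\delta)$ and $2D(\delta)-\mu$. Since $D(\delta)\le\mu$, their maximum is $\tau_1(\mu)$.

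Now let $\mu<\mu_0$ and $\mu\le D(\delta_*)$. If $2\mu\le c(\delta_*)$, take $\delta=\delta_*$. The third term is then the largest, and it equals $\tau_2(\mu)$. Otherwise $c(\delta_*)<2\mu<2\mu_0=c(\delta_0)$, and we take $\delta=c^{-1}(2\mu)<\delta_0$. The terms are $D(\delta)$, $\mu$ and $D(\delta)$. Here $D(\delta)\ge h(\delta)$, so $D(\delta)\ge c(\delta)/2=\mu$, and the maximum is again $\tau_2(\mu)$.

If $h(\delta_*)\le D(\delta_*)$, then $\delta_*\le\delta_0$. Hence $D(\delta_*)\ge\mu_0$, and the interval is empty.

For $m=2$, put $z=\varepsilon/(1-\varepsilon)$, so that $\delta_*=z^2/(1+z^2)$. The condition $h(\delta_*)\le D(\delta_*)$ becomes
$$2\ln(1+z^2)+\frac{3z^2}{1+z^2}\ln\frac1z\le\ln(1+z).$$
After division by $z$, the left side increases on $(0,1/9]$ and the right side decreases. At $z=1/9$, the left side of the display is less than $0.1050$ and the right side is greater than $0.1053$. So the condition holds for all $\varepsilon\le0.1$. □

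Both ends of the curve are therefore settled at every noise level.

**Corollary 1** *For all $m\ge2$ and $0<\varepsilon<1-1/m$, we have $\tau^*(\mu)=0$ if and only if $\mu\ge H$. Moreover, $\tau^*(0)=\log(1/q)$.*

**Proof:** For $\mu<H$ we have $\tau_1(\mu)>0$, and for $\mu\ge H$ we have $\tau(\mu)=0$. The value $\mu=0$ lies outside the exceptional interval, and the proof of Theorem 3 gives $\tau^*(0)=\tau_2(0)$. □

Let $p=(1-\varepsilon)^n$ be the quantity that appears in [4]. Since $(1-\varepsilon)^2<q<1-\varepsilon$, the cost $q^{-n}$ of sublinear memory lies strictly between $1/p$ and $1/p^2$. It is thus exponentially larger than the wait for one perfectly clean observation. This lower bound applies, for example, to joint strategy fictitious play under any noise correction that keeps its total storage to $o(n)$ bits.

**Example 2** *Let $m=2$ and $\varepsilon=0.2$, the noise level at which fictitious play breaks down in the two–UAV example of [4]. With many players, polynomial time in all two–step games needs $H\approx0.722$ bits per opponent. Sublinear memory costs about $1.47^n$ rounds. Theorem 3 gives the exact exponent except for $\mu$ between approximately $0.117$ and $0.190$.*

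## 6 Conclusions

We have shown that the linear storage of filtered fictitious play cannot be avoided in general potential games, unless one accepts exponential learning time. Each opponent costs $H$ bits, the entropy of the observation noise. That amount suffices to reproduce best–reply learning with polynomial slowdown. Below it, every uncoupled rule needs exponentially many rounds in some games that take two rounds without noise.

Our bounds do not determine the exponent when $D(\delta_*)<\mu<\mu_0$, although they show that it is positive there. The lower bound also relies on independent noise across observers, on the absence of payoff feedback, and on reward functions given by random tables. It remains to close the gap in the exponent, and to identify which succinctly described potential games can be filtered with less memory.
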